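# Multiple Object Identification Coding by Random Affine Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple object identification code tells each of $N$ receivers whether it is one of $K$ selected receivers. Yamamoto and Ueda derived an achievable triplet of rate and error exponents for such codes from an algebraic class of hash functions. We prove their theorem from a single binomial tail bound, by running their coding scheme with a list of random binary matrices. For fixed $K$, a discrete memoryless channel with capacity $C$ and reliability function $E$, and $0<r<C$, the triplet $(R,E(r),\min\{s,E(r)\})$ is achievable whenever $R,s>0$ and $R+(K+2)s\le r$. This gives their exponents at a larger rate, with or without ranking. The matrices are not explicit, so we also verify their triplet directly for the known explicit class.

## I. Introduction

Suppose that a sender chooses $K$ winners among $N$ receivers and announces the result over a noisy channel, and that each receiver only needs to learn whether it has won. For $K=1$, this is the identification (ID) problem of Ahlswede and Dueck [1]. They showed that both error probabilities can vanish at any rate $(\log\log N)/n$ below capacity, where $n$ is the code length. Explicit ID codes were given by Verdú and Wei [2], Kurosawa and Yoshida [3], and Moulin and Koetter [4].

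Yamamoto and Ueda [5] introduced the case of general $K$ under the name multiple object identification (MOID). Their encoder sends one random seed together with the hash values of the $K$ winners. Their main theorem [5, Theorem 1] gives a triplet of rate and error exponents that this scheme achieves. Its proof imports a hash class from [3, Corollary 3.1], in which a Reed–Solomon code over an extension field is composed with a second hash function. It then optimizes a parameter of the class, computes the exponents for the noiseless channel, and transfers them to the noisy one.

In this paper, we prove the theorem with a one-stage hash: multiply the receiver's binary index by a matrix from a fixed list, and add a vector. One tail bound shows that a random list meets both conditions that [5] imposes on the hash class. No extension field, composition of hash classes, or bound from coding theory is needed. The rate also improves by $r/(K+\ell)$ in the notation of [5]. The price is that the list is drawn at random rather than written down.

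We note that the ingredients are known. Linear hashing goes back to Carter and Wegman [6]. Shortening a seed by random sampling is the idea of Ahlswede and Dueck's random colorings [7] and of Newman's theorem [8]. Adding a random shift to a code symbol, and the existence of such hash classes with short seeds, are familiar in authentication theory [9], [10]. The closest work is that of Sidorenko and Deppe [11], who attain the ID capacity for $K=1$ with random linear codes by quoting the Varshamov–Gilbert bound. The survey [12, Section 2.1] sketches the case $K=1$ from a quoted hash class. Our contribution is to carry out these ideas in a form that gives the whole MOID triplet in one short, self-contained argument.

Section II treats unranked winners, and Section III treats ranked winners. Throughout, $K$ is fixed and logarithms are to base 2.

## II. MOID Codes for Unranked Winners

### A. Definitions

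Let $W$ be a discrete memoryless channel with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C$. Let $\mathcal N$ be a set of $N$ receivers. Given a set $\mathcal K\subset\mathcal N$ of $K$ winners, the encoder draws a seed $V$ uniformly from a finite set $\mathcal V$ and sends $\varphi(\mathcal K,V)\in\mathcal X^n$. Receiver $i$ observes the channel output $Y^n$ and decides $\psi_i(Y^n)\in\{\mathrm T,\mathrm F\}$. The type I and type II error probabilities are

$$
\lambda_1^{(n)}=\max_{\mathcal K}\max_{i\in\mathcal K}\Pr\{\psi_i(Y^n)=\mathrm F\},\qquad
\lambda_2^{(n)}=\max_{\mathcal K}\max_{i\notin\mathcal K}\Pr\{\psi_i(Y^n)=\mathrm T\}.
$$

A triplet $(R,E_1,E_2)$ is *achievable* if some sequence of codes satisfies

$$
\liminf_{n\to\infty}\frac{\log\log N}{n}\ge R,\qquad
\liminf_{n\to\infty}\frac{-\log\lambda_j^{(n)}}{n}\ge E_j\quad(j=1,2).
$$

The reliability function is $E(r)=\liminf_n-\frac1n\log P_n$, where $P_n$ is the least average error probability of a length-$n$ transmission code with $\lceil 2^{nr}\rceil$ messages. Keeping the better half of such a code gives at least $2^{nr-1}$ messages, each with error probability at most $p_n=2P_n$. We use this transmission code below.

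The triplet of [5, Theorem 1] is

$$
\left(\Big(1-\frac{K+3}{K+\ell}\Big)r,\ E(r),\ \min\Big\{\frac r{K+\ell},E(r)\Big\}\right),\qquad 0<r<C,\quad \ell=3,4,\dots \tag{1}
$$

### B. Construction of the Codes

An indexed class of maps $h_v:\mathcal N\to\mathcal B$, $v\in\mathcal V$, is *$\varepsilon$-almost strongly universal* ($\varepsilon$-ASU) if, for all $i\ne i'$ and all $\beta,\beta'\in\mathcal B$,

$$
\Pr\{h_V(i)=\beta\}=\frac1{|\mathcal B|},\qquad
\Pr\{h_V(i)=\beta,\ h_V(i')=\beta'\}\le\frac{\varepsilon}{|\mathcal B|}. \tag{2}
$$

Take such a class with $|\mathcal V||\mathcal B|^K\le2^{nr-1}$. Then the transmission code can carry the messages $\mathcal V\times\mathcal B^K$. Let $f$ and $g$ be its encoder and decoder for these messages.

**Coding Scheme 1** ([5]). For $\mathcal K=\{i_1,\dots,i_K\}$, the encoder sends

$$
\varphi(\mathcal K,v)=f\big(v,h_v(i_1),\dots,h_v(i_K)\big).
$$

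Receiver $i$ computes $(\hat v,\beta_1,\dots,\beta_K)=g(Y^n)$ and outputs T exactly when $h_{\hat v}(i)\in\{\beta_1,\dots,\beta_K\}$.

**Theorem 1.** *Let $0<r<C$, and let $R,s>0$ satisfy $R+(K+2)s\le r$. With a suitable ASU class for each large $n$, Coding Scheme 1 achieves*

$$
\big(R,\ E(r),\ \min\{s,E(r)\}\big). \tag{3}
$$

*In particular, it achieves every triplet (1).*

*Proof.* Put $m=\lfloor ns\rfloor$, $q=2^m$, and $L=\lfloor2^{nR-1}\rfloor$. Take $n$ so large that $1\le m\le L$. Let $\mathcal N=\{0,1\}^L$ and $\mathcal B=\{0,1\}^m$, with arithmetic modulo 2. Draw $m\times L$ binary matrices $G_1,\dots,G_{qL}$ independently and uniformly, and set

$$
h_{(a,b)}(i)=G_a\,i+b,\qquad (a,b)\in\mathcal V=\{1,\dots,qL\}\times\mathcal B. \tag{4}
$$

First we fix the matrices. For nonzero $u\in\mathcal N$ and $\delta\in\mathcal B$, let $S(u,\delta)$ be the number of indices $a$ with $G_au=\delta$. The vectors $G_au$ are independent and uniform on $\mathcal B$, so Markov's inequality gives

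$$
\Pr\{S(u,\delta)\ge4L\}\le 2^{-4L}\,\mathrm E\big[2^{S(u,\delta)}\big]=16^{-L}(1+1/q)^{qL}\le(e/16)^L. \tag{5}
$$

There are at most $2^{L+m}\le4^L$ pairs $(u,\delta)$. Hence, with probability at least $1-(e/4)^L>0$, every $S(u,\delta)$ is below $4L$. Fix such matrices.

The class (4) is now $(4/q)$-ASU. Indeed, for each $a$, exactly one $b$ gives $h_{(a,b)}(i)=\beta$. This $b$ also gives $h_{(a,b)}(i')=\beta'$ exactly when $G_a(i-i')=\beta-\beta'$, which happens for fewer than $4L$ of the $qL$ indices $a$. The class also fits the transmission code, since $|\mathcal V||\mathcal B|^K=q^{K+2}L\le2^{nr-1}$.

Next we bound the errors. If $g$ decodes correctly, then every winner outputs T, and any other receiver $i$ outputs T only if $h_V(i)=h_V(i_j)$ for some $j$. Summing (2) over $\beta=\beta'$ shows that each of these $K$ events has probability at most $\varepsilon$. Therefore

$$
\lambda_1^{(n)}\le p_n,\qquad \lambda_2^{(n)}\le p_n+K\varepsilon. \tag{6}
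$$

Here $\varepsilon=4\cdot2^{-\lfloor ns\rfloor}$, and $\frac1n\log\log N=\frac1n\log L\to R$. This proves (3).

Finally, take $s=r/(K+\ell)$ and $R=(\ell-2)s$. Then (3) has the exponents of (1), and $R$ exceeds the rate $(\ell-3)s$ in (1). Q.E.D.

**Remark 1.** The matrices occupy $qmL^2$ bits, which is polynomial in $\log N=L$ for fixed $R$ and $s$. A hash value costs one matrix–vector product. A random draw fails with probability at most $(e/4)^L$, which is doubly exponentially small in $n$. We do not give an efficient test of a particular draw.

**Remark 2.** The shift $b$ is there only to meet the conditions (2) of [5]. The bounds (6) need only $\Pr\{h_V(i)=h_V(i')\}\le\varepsilon$, and $h_a(i)=G_ai$ already satisfies this with $\varepsilon=4/q$. Omitting $b$ divides $|\mathcal V|$ by $q$. Hence, if the class is not required to be ASU, (3) is achievable for all $R,s>0$ with $R+(K+1)s\le r$.

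**Corollary 1.** *For every $0<R<C$, Coding Scheme 1 achieves rate $R$ with both error probabilities decreasing exponentially in $n$.*

*Proof.* Choose $r$ with $R<r<C$, and put $s=(r-R)/(K+2)$. Theorem 1 applies, and $E(r)>0$ for $r<C$ [13, Chapter 5]. Q.E.D.

### C. MOID Coding with an Explicit Class

The proof of Theorem 1 is complete without this subsection. However, [5] runs the scheme with an algebraic class, and a reader may want (1) for that class. We therefore verify the two-stage polynomial class, which has the parameters used in [5], without quoting [3]. The construction and its root count are not ours; see den Boer [14], Bierbrauer et al. [15], and [3].

Put $k=\ell-2$, $m=\lfloor(nr-1)/(K+\ell)\rfloor$, and $q=2^m$. Write $\xi_1,\dots,\xi_k$ for the coordinates of $\xi\in\mathrm{GF}(q^k)$ in a fixed basis over $\mathcal B=\mathrm{GF}(q)$. Let the receivers be the polynomials $P$ over $\mathrm{GF}(q^k)$ of degree less than $q^{k-1}$, and set

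$$
h_{(a,t,b)}(P)=b+\sum_{j=1}^kP(a)_j\,t^j,\qquad (a,t,b)\in\mathrm{GF}(q^k)\times\mathcal B\times\mathcal B.
$$

For each $(a,t)$, exactly one $b$ gives $P$ the hash value $\beta$. This $b$ gives $P'\ne P$ the value $\beta'$ exactly when

$$
\sum_{j=1}^kD(a)_j\,t^j=\beta-\beta',\qquad D=P-P'.
$$

Fewer than a fraction $1/q$ of the points $a$ are roots of $D$. For every other $a$, the equation has at most $k$ solutions $t$. So the class is $\varepsilon$-ASU with $\varepsilon=(k+1)2^{-m}$.

Moreover, $|\mathcal V||\mathcal B|^K=q^{K+\ell}\le2^{nr-1}$, and $N=q^{kq^{k-1}}$ gives $\log\log N\ge(\ell-3)m$. Since $m/n\to r/(K+\ell)$, the bounds (6) yield (1) for this class.

## III. MOID Codes for Ranked Winners

### A. Definitions

The sender now holds an ordered list $(i_1,\dots,i_K)$ of distinct receivers. Receiver $i_j$ has rank $j$, and all others have rank $K+1$. Each receiver estimates its own rank. Following [5], an estimate that is too large is a type I error, and one that is too small is a type II error. Error probabilities are maximized over lists and receivers, and achievability is defined as in Section II-A.

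### B. Construction of the Codes

**Coding Scheme 2** ([5]). Encode as in Coding Scheme 1, with the hash values in order of rank. Receiver $i$ outputs the least $j$ with $h_{\hat v}(i)=\beta_j$, or $K+1$ if there is none.

**Theorem 2.** *Under the assumptions of Theorem 1, Coding Scheme 2 with a suitable ASU class achieves (3), and hence every triplet (1).*

*Proof.* Use the class from the proof of Theorem 1. If $g$ decodes correctly, no estimate exceeds the true rank. In that case, the estimate of receiver $i$ is too small only if $h_V(i)=h_V(i_j)$ for some $i_j\ne i$. So (6) holds again, and the rate is unchanged. Q.E.D.

## IV. Conclusion

For fixed $K$, the MOID coding theorem of Yamamoto and Ueda follows from the tail bound (5) and the error bounds (6). The same argument covers ranked winners and gives a larger rate at the same exponents. We have considered achievability only, and the larger rate is obtained with randomly drawn matrices. It would be interesting to reach the region of Remark 2 with an explicit hash class.
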